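# A short convergence proof for the Sun–Liao path-following trajectory in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Liao defined an interior point trajectory for linear programming by an ordinary differential equation (ODE) that mixes the affine scaling and centering directions. They showed that it converges to an optimal solution from every interior feasible point, provided that the constraint matrix has full row rank and the optimal set is nonempty and bounded. We give a short, self-contained proof under these assumptions. The centering coefficient has a finite integral along the trajectory, and the ODE yields one scalar identity for each vector in the null space of the constraint matrix. Three choices of this vector give global existence, convergence and optimality. The proof also bounds the objective error by $O(1/t)$.

*2020 Mathematics Subject Classification.* Primary: 90C05; Secondary: 90C51, 34D05.

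*Key words and phrases.* Linear programming, interior point, continuous trajectory, affine scaling, convergence.

## 1. Introduction

Given $A\in R^{m\times n}$, $b\in R^m$ and $c\in R^n$, we study the linear program

$$
\begin{array}{ll}\min & c^Tx\\ \text{s.t.} & Ax=b,\ x\ge 0.\end{array}\tag{1}
$$

Sun and Liao [13] approach (1) through the ODE system

$$
\frac{dx}{dt}=f_\mu(x):=-XP_{AX}\{Xc-\mu(x)e\},\qquad x(t_0)=x_0.\tag{2}
$$

Here $X=\operatorname{diag}(x)$, $e$ is the all-ones vector, $P_{AX}=I_n-XA^T(AX^2A^T)^{-1}AX$, and the centering coefficient is

$$
\mu(x)=\frac{\|Xq\|\,\max(0,-e^Tq)}{|e^Tq|\,\|XP_{AX}e\|+2},\qquad q=P_{AX}Xc.\tag{3}
$$

Suppose that $A$ has full row rank and that the optimal set of (1) is nonempty and bounded. The main result of [13] (Theorem 3.14 and Corollary 2 there) is that, for every feasible $x_0>0$, the solution of (2) exists for all $t\ge t_0$ and tends to an optimal solution. We reprove this result in full.

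The earlier work closest to ours falls into three groups.

a) *Affine scaling trajectories.* Setting $\mu\equiv0$ in (2) gives the continuous form of Dikin's method [6]. Bayer and Lagarias [4] linearized this flow by Legendre transform coordinates. Adler and Monteiro [2] proved its convergence by describing it through parametrized barrier problems. Alvarez, Bolte and Brahic [3] treated general Hessian Riemannian flows, and De Marchi, Malitsky and Taylor [5] recently derived objective error bounds for mirror methods with logarithmic barriers.

b) *Trajectories with a centering term.* Monteiro [9] analyzed the trajectories of a potential reduction algorithm. The optimality argument of [13] follows his approach, with a rescaled ODE system, dual curves and an auxiliary barrier problem. Before that step, [13] proves Lipschitz estimates up to the boundary from the Stewart–Todd bound [12, 14] and applies Barbalat's lemma. It then obtains convergence from the Tseng–Luo inequality [15] and a Łojasiewicz-type theorem of Absil, Mahony and Andrews [1].

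c) *Comparison of cluster points.* Proving convergence by playing two cluster points against each other is an idea associated with Opial [10]. For a different interior point ODE, Qian, Liao and Sun [11] compare cluster points through a potential function, after showing that they all have the same support.

Our proof uses none of these results. It also needs no duality theory, no barrier subproblem and no description of the optimal face. Beyond calculus and linear algebra, it relies only on the basic existence and continuation theorem for ODEs.

The identity on which it rests, (7) below, is not new in substance. For $\mu\equiv0$ it is the linearization of [4] (see also [3, Section 3.3]). In general it is equivalent to [13, Proposition 4] with the dual variables eliminated and the time rescaling undone. We derive it directly in two lines. The simplification comes from two further observations. First, $\mu$ is bounded by a constant times the rate of decrease of $c^Tx$, so the integrating factor in (7) stays bounded. Second, (7) forces any two cluster points to coincide, even when some of their components vanish.

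Section 2 fixes the notation and assumptions. Section 3 contains the proof. Section 4 works out a small example, and Section 5 concludes.

## 2. Preliminaries and definitions

All norms are Euclidean. Let $R^n_{++}=\{x\in R^n:x>0\}$. For $x\in R^n_{++}$, let $x^{-1}=X^{-1}e$ be the vector of reciprocals. We write

$$
\mathscr P=\{x:Ax=b,\ x\ge0\},\qquad \mathscr P^+=\mathscr P\cap R^n_{++}.
$$

The following assumption is in force throughout.

**Assumption 2.1.** (a) $\mathscr P^+\neq\emptyset$. (b) The optimal set of (1) is nonempty and bounded. (c) $\operatorname{rank}A=m$.

This is Assumption 3.1 of [13] without the condition $c\notin\operatorname{range}(A^T)$, which we do not need. We fix $x_0\in\mathscr P^+$, denote the optimal value by $\nu$, and put $\delta=c^Tx_0-\nu\ge 0$.

**Lemma 2.2.** *The level set $L=\{x\in\mathscr P:c^Tx\le c^Tx_0\}$ is compact.*

**Proof:** The set is closed. If $x^k\in L$ and $\|x^k\|\to\infty$, then any cluster point $r$ of $x^k/\|x^k\|$ satisfies $\|r\|=1$, $r\ge0$, $Ar=0$ and $c^Tr\le0$. For optimal $z$, the whole ray $z+\lambda r$, $\lambda\ge0$, is then optimal, contrary to Assumption 2.1(b). □

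We set
$$
M=\max_{x\in L}\|x\|,\qquad K=\exp(\sqrt n\,M\delta/2).
$$

For $x>0$, the matrix $P_{AX}$ is the orthogonal projector onto the null space of $AX$. Hence

$$
P_{AX}=P_{AX}^T=P_{AX}^2,\qquad AXP_{AX}=0,\qquad P_{AX}X^{-1}d=X^{-1}d\ \text{ whenever } Ad=0.\tag{4}
$$

On $R^n_{++}$ the matrix $AX^2A^T$ is positive definite, so $P_{AX}$ is smooth in $x$. The denominator in (3) is at least $2$, so $\mu$ and $f_\mu$ are locally Lipschitz on this open set. By the standard existence and continuation theorem [7, Chapter II], (2) has a unique maximal solution $x:[t_0,T)\to R^n_{++}$, and if $T<\infty$, no compact subset of $R^n_{++}$ contains the whole solution.

## 3. Analysis of the path-following trajectory

### 3.1. Basic properties of the trajectory

For $t\in[t_0,T)$, define

$$
w(t)=\exp\int_{t_0}^t\mu(x(s))\,ds,\qquad W(t)=\int_{t_0}^t w(s)\,ds.
$$

The first lemma is the only place where the specific formula (3) is used in an estimate.

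**Lemma 3.1.** *On $[t_0,T)$, the function $c^Tx(t)$ is nonincreasing and $x(t)\in L$. Moreover, $w$ is nondecreasing and $1\le w\le K$.*

**Proof:** By (4), $A\dot x=0$, so $Ax(t)=b$. By (3), $\mu\ge0$ and $\mu\,e^Tq\le0$. Therefore

$$
\frac{d}{dt}c^Tx=-\|q\|^2+\mu\,e^Tq\le-\|q\|^2,\tag{5}
$$

and $x(t)$ remains in $L$. From (3), the Cauchy–Schwarz inequality and (5),

$$
0\le\mu\le\frac12\|Xq\|\,|e^Tq|\le\frac{\sqrt n\,M}{2}\|q\|^2\le-\frac{\sqrt n\,M}{2}\,\frac{d}{dt}c^Tx.\tag{6}
$$

Since $c^Tx$ can decrease by at most $\delta$ in total, integrating (6) gives the claims about $w$. □

The second lemma integrates (2) against a fixed vector in the null space of $A$.

**Lemma 3.2.** *Let $t\in[t_0,T)$. For every $d$ with $Ad=0$,*

$$
w(t)\,d^Tx(t)^{-1}=d^Tx_0^{-1}+W(t)\,c^Td.\tag{7}
$$

*Consequently, for every $z\in\mathscr P$,*

$$
w(t)\,z^Tx(t)^{-1}+W(t)\,c^T(x(t)-z)\le nK+z^Tx_0^{-1}.\tag{8}
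$$

**Proof:** By (2) and (4),

$$
\frac{d}{dt}\big(d^Tx^{-1}\big)=-d^TX^{-2}\dot x=(X^{-1}d)^TP_{AX}(Xc-\mu e)=c^Td-\mu\,d^Tx^{-1}.
$$

Since $\dot w=\mu w$, the derivative of $w\,d^Tx^{-1}$ equals $w\,c^Td$. Integration gives (7).

Now fix $t$ and apply (7) to the constant vector $d=z-x(t)$. As $x(t)^Tx(t)^{-1}=n$, we obtain

$$
w(t)\,z^Tx(t)^{-1}+W(t)\,c^T(x(t)-z)=n\,w(t)+z^Tx_0^{-1}-x(t)^Tx_0^{-1}.
$$

This implies (8), because $w(t)\le K$ and $x(t)^Tx_0^{-1}>0$. □

Taking $z=x_0$ keeps the trajectory away from the boundary on bounded time intervals.

**Theorem 3.3.** *The solution of (2) exists, is unique and lies in $\mathscr P^+$ for all $t\ge t_0$.*

**Proof:** It remains to show that $T=\infty$. By (8) with $z=x_0$ and Lemma 3.1,

$$
x_0^Tx(t)^{-1}\le nK+n+K\delta\,(t-t_0).
$$

The left side is a sum of the positive terms $(x_0)_j/x_j(t)$. If $T<\infty$, there is thus an $\varepsilon>0$ with $x(t)\ge\varepsilon e$ on $[t_0,T)$. The solution then stays in the compact subset $\{x\in L:x\ge\varepsilon e\}$ of $R^n_{++}$, which is impossible. □

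### 3.2. Convergence analysis

Next we take $d$ to be the difference of two cluster points.

**Theorem 3.4.** *The solution $x(t)$ of (2) converges to a point $x^*\in\mathscr P$ as $t\to\infty$.*

**Proof:** Since $L$ is compact, it suffices to show that the trajectory has only one cluster point. Let $x(s_k)\to u$ and $x(t_k)\to v$, where $s_k,t_k\to\infty$, and put $d=u-v$. Then $Ad=0$. Also $c^Td=0$, because $c^Tx(t)$ is monotone.

Thus (7) reads $d^Tx(t)^{-1}=d^Tx_0^{-1}/w(t)$. This has a finite limit as $t\to\infty$, since $w$ is monotone and $w\ge1$. It follows that

$$
S_k:=d^Tx(t_k)^{-1}-d^Tx(s_k)^{-1}=\sum_{j=1}^n\frac{d_j\,\big(x_j(s_k)-x_j(t_k)\big)}{x_j(s_k)\,x_j(t_k)}\longrightarrow0.
$$

The $j$th numerator is zero if $d_j=0$, and tends to $d_j^2>0$ otherwise. So all numerators are nonnegative for large $k$. All denominators lie in $(0,M^2]$. Hence $0=\lim S_k\ge\|d\|^2/M^2$, and $u=v$. □

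### 3.3. Optimality

Finally, we take $z$ to be optimal. This completes the proof of the theorem of Sun and Liao and adds an error bound, analogous to the usual gap estimate on the central path.

**Theorem 3.5.** *Under Assumption 2.1, for every $x_0\in\mathscr P^+$, the system (2) has a unique solution $x:[t_0,\infty)\to\mathscr P^+$, and $x(t)$ converges to an optimal solution of (1). Moreover, for every optimal solution $z$,*

$$
0\le c^Tx(t)-\nu\le\frac{nK+z^Tx_0^{-1}}{t-t_0}\qquad\forall\,t>t_0.\tag{9}
$$

**Proof:** Existence, uniqueness and convergence are Theorems 3.3 and 3.4. For optimal $z$, drop the nonnegative first term of (8) and use $W(t)\ge t-t_0$. This gives (9). Letting $t\to\infty$ yields $c^Tx^*=\nu$. □

In [13] it is also shown that $P_{AX}Xc\to0$, and the optimality theorem is first stated for the rescaled system

$$
\frac{d\xi}{dt}=\frac{f_\mu(\xi)}{h},\qquad \frac{dh}{dt}=\mu(\xi)-h,\qquad \xi(t_0)=x_0,\quad h(t_0)=1.\tag{10}
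$$

Our proof needs neither statement, but both follow from it.

**Corollary 3.6.** *Under the hypotheses of Theorem 3.5, the following hold.*

*(a) Along the solution of (2), $\|P_{AX}Xc\|\le c^Tx(t)-\nu\to0$.*

*(b) The system (10) has a unique solution in $\mathscr P^+\times(0,\infty)$ on $[t_0,\infty)$, and $\xi(t)$ converges to the same optimal solution $x^*$.*

**Proof:** (a) If $q\ne0$, then by (4) the point $X(e-q/\|q\|)$ is feasible and has objective value $c^Tx-\|q\|$. This value is at least $\nu$.

(b) Put $H=w/(1+W)>0$. Then $H(t_0)=1$ and $\dot H=H\,(\mu(x)-H)$. The map $s\mapsto t_0+\ln(1+W(s))$ has derivative $H(s)$ and tends to infinity. Its inverse $\sigma$ therefore maps $[t_0,\infty)$ increasingly onto itself, with $\dot\sigma=1/H(\sigma)$. By the chain rule, $(\xi,h)=(x\circ\sigma,H\circ\sigma)$ solves (10), and $\xi(t)\to x^*$. Uniqueness holds because the right side of (10) is locally Lipschitz on $R^n_{++}\times(0,\infty)$. □

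## 4. An illustrative example

The following example can be solved by hand. It shows that the limit may depend on $x_0$ and that the order $1/t$ in (9) cannot be improved in general.

**Example 4.1.**

$$
\begin{array}{ll}\min & x_3\\ \text{s.t.} & x_1+x_2+x_3=1,\ x\ge0.\end{array}
$$

Here $P_{AX}=I_3-xx^T/\|x\|^2$ and $e^Tq=x_3(1-x_3/\|x\|^2)$. Since $\|x\|^2\ge1/3$ on $\mathscr P$, we have $\mu(x)=0$ whenever $x_3\le1/3$.

Start from $x_0=(1/3,1/3,1/3)^T$ or $x_0'=(1/4,1/2,1/4)^T$. Since $x_3(t)$ is nonincreasing, $w\equiv1$. Identity (7) with $d=(1,-1,0)^T$ and $d=(-1,0,1)^T$ gives

$$
\frac1{x_1}-\frac1{x_2}=\kappa,\qquad \frac1{x_3}-\frac1{x_1}=t-t_0,
$$

where $\kappa=0$ for $x_0$ and $\kappa=2$ for $x_0'$. The limit satisfies $x_3^*=0$, $x_1^*+x_2^*=1$ and $x_2^*-x_1^*=\kappa x_1^*x_2^*$. It is therefore $(1/2,1/2,0)^T$ in the first case and $(1-1/\sqrt2,\,1/\sqrt2,\,0)^T$ in the second. In both cases $(t-t_0)(c^Tx(t)-\nu)\to1$.

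## 5. Conclusion

Under Assumption 2.1, the convergence theorem for the Sun–Liao trajectory follows from the estimate (6) and the identity (7). Testing (7) with $x_0-x(t)$ gives global existence. Testing it with the difference of two cluster points gives convergence. Testing it with $z-x(t)$, for an optimal $z$, gives optimality and an $O(1/t)$ bound on the objective error.
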